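\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Creg}{\mathscr{P}^{(n)}_{l,r}}
\newcommand{\pmd}{P_{\mathsf{MD}}}
\newcommand{\bpmd}{\bar P_{\mathsf{MD}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Slotted Pooling Graphs Beat the Ensemble Threshold of Definite Defective Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best pooling graph with given degrees is compared with the ensemble average, for noiseless non-adaptive group testing under definite defective (DD) detection. For large degrees, the average misdetection (MD) probability jumps from zero to one at a threshold prevalence. It is shown that this threshold can be exceeded, with the same degrees and the same detector, when pools hold fewer than $0.1$ defectives on average. On a range of prevalences where the ensemble average tends to one, the MD probability of a suitable graph is exponentially small in the left degree. With $l$ tests per item and $1\ll l\ll\ln(n/k)$, DD then finds almost all of the $k$ expected defectives among $n$ items from $0.978\,lk(n/k)^{1/l}$ tests, whereas random regular graphs need the constant $1$. The graphs contain cycles of length four, and no graph without such cycles achieves a gain.
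\end{abstract}

\section{Introduction}\label{sec:intro}

Combinatorial orthogonal matching pursuit (COMP) and definite defective (DD) detection are the two basic one-sided detectors of non-adaptive group testing \cite{ABJ,AJS}. COMP makes no misdetection (MD) and DD raises no false alarm (FA). Ben Yacoub, Liva, Paolini and Chiani \cite{BLPC} computed their exact error rates averaged over pooling graphs with prescribed degrees, and observed that randomly drawn graphs perform close to the average. This leaves open how good the \emph{best} graph in the ensemble is. For COMP, a correlation inequality shows that no regular graph improves on the large-population average \cite{MT,Ald}. For DD, the average has a sharp threshold in the prevalence when the degrees are large. Can a graph with the same degrees work beyond that threshold?

In this paper, we show that it can when the pools are lightly loaded. As the load tends to zero, the tolerable prevalence increases by at least $2.3\%$. The construction arranges the tests in slots whose numbers of defectives fluctuate strongly. Most of the items that COMP fails to clear are then confined to a small part of the population, where they do little harm to DD.

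To our knowledge, the best previous thresholds for DD with many defectives are those of random designs, with near-constant left degree \cite{JAS} or with both degrees fixed \cite{TTS}. With $l$ tests per item, $1\ll l\ll\ln n$, and $k=n^\theta$ defectives, $\theta\le1/2$, Gebhard \emph{et al.} \cite{Geb} located the exact-recovery threshold of DD on a random design at $lk(n/k)^{1/l}$ tests. Random regular graphs need as many tests for a vanishing MD probability, and it is under this criterion that we lower the constant. The recent analysis of the Kautz--Singleton design in \cite{TS} at best matches the random constants. Fewer tests are known to suffice if false alarms only have to be improbable \cite{MS}. Here they are impossible.

The construction has known ingredients. Bins with constant-weight signatures appear in SAFFRON \cite{SAF}, which decodes bins with one or two defectives. The slots are laid out along lines as in \cite{KS}. The exponent of a slot with a fixed number of defectives is that of D'yachkov \emph{et al.} \cite{DVPS}. The new points are that a Poisson average of this exponent exceeds the ensemble value, and that DD attains this average on a regular graph.

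\section{Preliminaries}\label{sec:prel}

\subsection{Main Definitions}

Each of $n$ items is defective with probability $\delta\in(0,1)$, independently of the others. A test is positive if and only if it contains a defective item.

\smallskip
\textit{Pooling Graphs}: The ensemble $\Creg$ consists of the bipartite graphs in which each of the $n$ items is in $l$ tests and each of the $m=nl/r$ tests contains $r$ items. We assume $2\le l<r$. Graphs have no parallel edges, although Lemma~\ref{lem:ens} also holds if these are allowed.

\smallskip
\textit{Detection Algorithms}: An item is \emph{possibly defective} (PD) if all its tests are positive. COMP outputs the PD items. DD outputs every item that is the only PD item of some positive test. Its MD probability on a graph $G$ is
\[
\pmd(G)=\frac1n\sum_{v}\PP(v\text{ is not output}\mid v\text{ is defective}).
\]
If DD does not output $v$, then the PD items other than $v$ explain all test results. Hence, DD has the smallest MD probability among all detectors with zero FA probability.

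\smallskip
\textit{Notation}: We write
\begin{equation}\label{eq:par}
\nu=-r\ln(1-\delta),\quad \rho=1-e^{-\nu},\quad \beta=\frac{\ln(r\rho^{\,l-1})}{l-1}.
\end{equation}
The \emph{load} $\nu\approx r\delta$ measures the number of defectives in a test, and $\rho$ is the probability that a test is positive. For fixed degrees, $\beta$ increases with $\delta$. By concavity,
\begin{equation}\label{eq:conc}
1-(1-\delta)^{j}\ge j\rho/r,\qquad 0\le j\le r.
\end{equation}
We also put $\rho_1=1-(1-\delta)^{r-1}$.

\subsection{Ensemble Threshold}

The following standard computation gives the benchmark.

\begin{lemma}[Ensemble average]\label{lem:ens}
As $n\to\infty$, the average of $\pmd(G)$ over $\Creg$ tends to
\begin{equation}\label{eq:tree}
\bpmd=\Big[1-(1-\rho_1)\big(1-\rho_1^{\,l-1}\big)^{r-1}\Big]^l,
\end{equation}
and
\[
1-l\exp\big(-e^{(l-1)\beta-1}\big)\le\bpmd\le\big(\rho+e^{(l-1)\beta}\big)^l.
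\]
\end{lemma}
\begin{proof}
The depth-four neighborhood of an item $v$ is a tree with probability tending to one. On a tree, the items sharing a test with a defective $v$ fail to be PD independently, each with probability $(1-\delta)(1-\rho_1^{\,l-1})$. This gives \eqref{eq:tree}. The bracket in \eqref{eq:tree} is at most $\rho+r\rho^{\,l-1}$ and at least $1-\exp(-(r-1)\rho_1^{\,l-1})$. By \eqref{eq:conc} and $l<r$,
\[
(r-1)\rho_1^{\,l-1}\ge(1-1/r)^l\,r\rho^{\,l-1}\ge e^{(l-1)\beta-1}.
\]
The lower bound now follows from $(1-y)^l\ge1-ly$.
\end{proof}

Thus, for bounded load and $l\to\infty$, the average tends to zero if $\beta\le-\varepsilon$ and to one if $\beta\ge\varepsilon$, for any fixed $\varepsilon>0$. The \emph{ensemble threshold} is the prevalence at which $\beta=0$.

\section{Slotted Pooling Graphs}\label{sec:constr}

In this section, we define a random graph in $\Creg$ and evaluate how well one of its slots clears a non-defective item. The parameters are positive integers $d\ge2$, $D\le r$, $M$ and $w_1,\dots,w_B$ with
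\[
M+w_1+\dots+w_B=l,
\]
and a prime $Q\ge\max\{dD,l\}$.

\smallskip
\textit{Cells}: Write $r=g_0+\dots+g_{D-1}$ with each $g_i$ equal to $\lfloor r/D\rfloor$ or $\lceil r/D\rceil$. The population is divided into cells $(j,z)\in\{0,\dots,dD-1\}\times\mathbb Z_Q$, where cell $(j,z)$ has $g_{j\bmod D}$ items. Hence, $n=Qdr$. A \emph{line} of slope $s$ is a set of cells $\{(j,z+sj):0\le j<dD\}$. It holds $dr$ items. The lines of one slope partition the cells, and two lines with different slopes modulo $Q$ share at most one cell.

\smallskip
\textit{Slots}: For $b=1,\dots,B$, each line of slope $b$ is a \emph{slot} and receives $dw_b$ tests of its own. Its items are split, in any fixed way, into $r$ \emph{packets} of $d$ items. For every packet, we draw a uniformly random ordered partition of the $dw_b$ tests into $d$ sets of size $w_b$, independently over packets and slots. The $i$-th item of the packet joins the tests in the $i$-th set, which we call its \emph{signature} in the slot. Each of these tests contains one item per packet, so it has degree $r$.

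\smallskip
\textit{Confirmation Tests}: For $s=B+1,\dots,B+M$, each line of slope $s$ is cut into $d$ segments of $D$ consecutive cells. The $r$ items of a segment form one \emph{confirmation test}.

\smallskip
Every item is in exactly $l$ tests, so the graph is in $\Creg$.

Put $\lambda=d\nu$, $p=1/d$ and $q=1-p$. A slot with signatures of size $w$ is described by the following random variable. Let $J$ be Poisson with mean $\lambda$. Let $U$ be the size of the union of $J+1$ independent uniform $w$-subsets of a set of size $dw$, and let
\begin{equation}\label{eq:Y}
Y=\ln\binom{dw}{w}-\ln\binom{U}{w}.
\end{equation}
A further uniform $w$-subset lies inside the union with conditional probability $e^{-Y}$. Define
\[
\phi_j(s)=\ln\frac{d-1+s}{(d-1)(1-q^j)+s},\qquad
\Gamma=\E\int_0^1\phi_J(s)\,ds.
\]
Up to normalization, $\int_0^1\phi_j$ is the exponent in \cite[Eq.~(22)]{DVPS} for $j+1$ defectives and relative weight $p$.

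\begin{lemma}[Single slot]\label{lem:slot}
We have $\E Y\ge w\Gamma-\ln(ew)$ and
\begin{equation}\label{eq:range}
-\ln(J+1)\le Y/w-\ln d\le1.
\end{equation}
\end{lemma}
\begin{proof}
The upper bound in \eqref{eq:range} follows from $\binom{dw}{w}\le(ed)^w$. The lower bound follows from $e^{-Y}\le(U/(dw))^w$ and $U\le(J+1)w$. Next,
\[
Y=\sum_{i=1}^w\ln\frac{(d-1)w+i}{U-w+i}
\]
is convex in $U$, and $\E[U\mid J=j]=w+(d-1)w(1-q^j)$. By Jensen's inequality, $\E[Y\mid J=j]\ge\sum_{i=1}^w\phi_j(i/w)$. The function $\phi_j$ is non-increasing and satisfies $\phi_j(s)\le\phi_j(1)+\ln(1/s)$ on $(0,1]$. Therefore,
\begin{align*}
\sum_{i=1}^{w-1}\phi_j(i/w)&\ge w\int_{1/w}^1\phi_j(s)\,ds,\\
\phi_j(1)&\ge w\int_0^{1/w}\phi_j(s)\,ds-\ln(ew).
\end{align*}
Adding the two bounds and averaging over $J$ gives the claim.
\end{proof}

On a tree, each test of a non-defective item contributes about $\ln(1/\rho)$ to the exponent of its probability of being PD. In a slot, the mean contribution per test is about $\Gamma$. The next lemma shows that $\Gamma$ can be the larger of the two.

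\begin{lemma}[Gain of a Poisson load]\label{lem:gain}
Let $0<\nu\le0.1$ and $d=\lceil2/\nu\rceil$. Then $\Gamma\ge\ln(1/\rho)+\kappa(\nu)$, where
\begin{equation}\label{eq:kappa}
\kappa(\nu)=0.023-0.22\,\nu>0.
\end{equation}
\end{lemma}
\begin{proof}
We have $p\le\nu/2\le0.05$ and $2\le\lambda\le2+\nu$. Let
\[
a_j=\int_0^1\ln(j+s)\,ds=(j+1)\ln(j+1)-j\ln j-1
\]
and $A(\lambda)=\E a_J$. For the numerator in $\phi_j$,
\begin{align*}
\int_0^1\ln(d-1+s)\,ds&=\ln d-\sum_{i\ge1}\frac{p^i}{i(i+1)}\\
&\ge\ln d-\frac p2-\frac{p^2}{6q}.
\end{align*}
For the denominator, put $S_j=(d-1)(1-q^j)=q+\dots+q^j$. Since $q^i\le1-ip+\binom i2p^2$, and by concavity of the logarithm,
\[
\ln(S_j+s)\le\ln(j+s)-\frac{p\binom{j+1}{2}-p^2\binom{j+1}{3}}{j+s}.
\]
For $j\ge1$, we have $\frac{2}{2j+1}\le\int_0^1\frac{ds}{j+s}\le\frac1j$ and $\frac{j(j+1)}{2j+1}\ge\frac j2+\frac16$. Hence,
\[
\int_0^1\ln(S_j+s)\,ds\le a_j-p\Big(\frac j2+\frac16\Big)+\frac{p^2j^2}{6}.
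\]
For $j=0$, the integral equals $a_0$. Averaging over $J$ yields
\begin{align*}
\Gamma\ge{}&\ln d+\frac{p\lambda}{2}-A(\lambda)\\
&-p\Big[\frac12+\frac{p}{6q}+\frac{p\lambda(\lambda+1)}{6}-\frac{1-e^{-\lambda}}{6}\Big].
\end{align*}
The bracket is at most $0.5+0.0088+0.0543-0.1441<0.42$. Moreover, $p\lambda=\nu$, $d=\lambda/\nu$ and $\rho\ge\nu e^{-\nu/2}$. It follows that
\begin{equation}\label{eq:red}
\Gamma\ge\ln(1/\rho)+\ln\lambda-A(\lambda)-0.21\,\nu.
\end{equation}

It remains to evaluate two series. To five decimals, the terms $2^ja_j/j!$ for $j=0,\dots,9$ are
\begin{gather*}
-1,\ 0.77259,\ 1.81909,\ 1.66579,\ 1.00134,\\
0.45423,\ 0.16629,\ 0.05115,\ 0.01358,\ 0.00318,
\end{gather*}
and the remaining terms sum to less than $0.0009$. Thus, $A(2)<4.9482\,e^{-2}<0.6697$ and $\ln2-A(2)>0.0234$. The terms $2^j(a_{j+1}-a_j)/j!$ for $j=0,\dots,5$ are less than
\[
1.387,\ 1.047,\ 0.680,\ 0.337,\ 0.135,\ 0.045,
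\]
and the remaining ones sum to less than $0.018$. Thus, $A'(2)<3.65\,e^{-2}<1/2$.

The sequence $a_j$ is concave, so $A''(\lambda)=\E[a_{J+2}-2a_{J+1}+a_J]\le0$. Writing $\lambda=2+\tau$ with $0\le\tau\le\nu\le0.1$, we obtain
\begin{align*}
\ln\lambda-A(\lambda)&\ge0.0234+\ln(1+\tau/2)-\tau/2\\
&\ge0.0234-\tau^2/8\ge0.0234-0.0125\,\nu.
\end{align*}
By \eqref{eq:red}, $\Gamma-\ln(1/\rho)\ge0.0234-0.2225\,\nu\ge\kappa(\nu)$.
\end{proof}

\section{Definite Defective Detection Analysis}\label{sec:DD}

In this section, we bound the MD probability of slotted graphs. All items of a cell use the same slots, and a confirmation test meets only $D$ cells. As a result, the bound depends on the typical value of a sum of variables \eqref{eq:Y}, and rare overloaded cells have little effect.

\begin{lemma}[Average over slotted graphs]\label{lem:avg}
Let $Y_1,\dots,Y_B$ be independent, with $Y_b$ distributed as in \eqref{eq:Y} for $w=w_b$. The random graph $G$ of Section~\ref{sec:constr} satisfies
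\begin{equation}\label{eq:avg}
\E\,\pmd(G)\le\frac{2\nu}{D}+\rho^M+MD\,\sigma,
\end{equation}
where
\[
\sigma=\frac{B\lambda(\lambda+2)}{2r}+\E\min\Big\{1,\;r\,e^{-\sum_bY_b}\Big\}.
\]
\end{lemma}
\begin{proof}
Fix a defective item $v$, and let $x$ be its cell. Give every other item an independent Poisson number of \emph{marks} with mean $\nu/r$, and make it defective if it has a mark. By \eqref{eq:par}, this is the Bernoulli model.

The $M$ confirmation tests of $v$ are disjoint outside $x$. The probability that each of them contains a second defective is therefore at most
\[
\lceil r/D\rceil\,\nu/r+\rho^M\le2\nu/D+\rho^M.
\]
Call a cell \emph{spoiled} if, apart from $v$, it contains a PD item but no defective item. If some confirmation test of $v$ has no second defective and no spoiled cell, then DD outputs $v$. These tests cover at most $MD$ cells. It suffices to show that a fixed cell $y$ is spoiled with probability at most $\sigma$.

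Condition on $y$ having no marks. The $B$ slots through $y$ are disjoint outside $y$. Their numbers of marks are thus independent Poisson variables with means at most $\lambda$. Say that a slot has a \emph{clash} if one of its packets contains two marks, or contains both $v$ and a mark. This has probability at most $r(\lambda/r)^2/2+\lambda/r$. Summing over the $B$ slots gives the first term of $\sigma$.

Now fix the marks, and suppose that none of the $B$ slots has a clash. The defectives of a slot lie in different packets, so their signatures are uniform and independent, within and across slots. Their number exceeds the number of marks in the slot by at most one. Let $U'_b$ be the number of positive tests in the slot of slope $b$. Condition also on these signatures, and consider an item $u\ne v$ of $y$. Its signatures in the $B$ slots are still independent. If its packet in slot $b$ has no defective, then its signature is uniform, and it consists of positive tests with probability
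\begin{equation}\label{eq:cover}
\binom{U'_b}{w_b}\Big/\binom{dw_b}{w_b}.
\end{equation}
Otherwise, the packet has exactly one defective, and the signature of $u$ is uniform among the sets disjoint from the signature of that defective. The probability is then $\binom{U'_b-w_b}{w_b}/\binom{dw_b-w_b}{w_b}$, which does not exceed \eqref{eq:cover}.

The cell has at most $r$ items. Its conditional probability of being spoiled is thus at most the minimum of $1$ and $r$ times the product of \eqref{eq:cover} over $b$. Finally, add independent dummy signatures to each slot so that their total number becomes one plus a Poisson variable with mean $\lambda$. This can only increase $U'_b$, and it replaces \eqref{eq:cover} by $e^{-Y_b}$. Averaging gives the second term of $\sigma$.
\end{proof}

\subsection{Misdetection Probability}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there exist $c>0$ and $l_0$ with the following property. Let $l\ge l_0$ and $r\ge e^l$, and let $\delta$ be such that
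\[
\nu\le0.1\qquad\text{and}\qquad\beta\le\kappa(\nu)-\varepsilon.
\]
Then, for all sufficiently large $n$ such that $r$ divides $nl$, some $G\in\Creg$ satisfies
\[
\pmd(G)\le e^{-cl}.
\]
If in addition $\beta\ge\varepsilon$, the limiting ensemble average at the same prevalence satisfies $\bpmd\ge1-l\exp(-e^{\varepsilon(l-1)-1})$.
\end{theorem}
\begin{proof}
The last claim is Lemma~\ref{lem:ens}. We may assume $\varepsilon\le1$. Take $d=\lceil2/\nu\rceil$ and put $\Gamma_*=\ln(1/\rho)+\kappa(\nu)$. The hypothesis on $\beta$ reads
\begin{equation}\label{eq:hyp}
\ln r\le(l-1)(\Gamma_*-\varepsilon).
\end{equation}
Fix an integer $w$, depending only on $\varepsilon$, with $\ln(2ew)\le\varepsilon w/4$. All $w_b$ will lie in $[w,2w]$. Lemmas~\ref{lem:slot} and~\ref{lem:gain} then give
\begin{equation}\label{eq:mean}
\E Y_b\ge w_b(\Gamma_*-\varepsilon/4).
\end{equation}

We use Bernstein's inequality \cite[Sec.~2.8]{Ver}. If $Z_1,\dots,Z_B$ are independent and $\E e^{|Z_b|/K}\le6$, then their sum deviates from its mean by at least $t$ with probability at most
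\[
2\exp\big(-c_0\min\{t^2/(BK^2),\,t/K\}\big),
\]
where $c_0>0$ is an absolute constant. By \eqref{eq:range}, the condition holds for $Z_b=Y_b-w_b\ln d$ and $K=2w$, because $e+\lambda+1<6$. Since $B\le l$, there is $c_1>0$, depending only on $\varepsilon$, such that
\begin{equation}\label{eq:bern}
\PP\Big(\sum_b(Y_b-\E Y_b)\le-\varepsilon l/4\Big)\le2e^{-c_1l}.
\end{equation}

Set $\eta=\min\{c_1/2,\varepsilon/16\}$ and
\[
D=\lceil e^{\eta l}\rceil,\qquad M=\big\lceil\eta l/\ln(1/\rho)\big\rceil.
\]
Since $\ln(1/\rho)>2$, we have $M\le1+l/32$ and $(M-1)\Gamma_*\le2\eta l$. For large $l$, it follows that $D\le r$ and that $l-M$ is a sum of integers $w_b\in[w,2w]$. By \eqref{eq:hyp} and \eqref{eq:mean}, for $l\ge8$,
\begin{align*}
\sum_b\E Y_b&\ge(l-M)\Gamma_*-\varepsilon l/4\\
&\ge\ln r+\varepsilon(l-1)-2\eta l-\varepsilon l/4\ge\ln r+\varepsilon l/2.
\end{align*}
Together with \eqref{eq:bern}, $\lambda\le2.1$ and $r\ge e^l$, this shows that
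\[
\sigma\le5le^{-l}+2e^{-c_1l}+e^{-\varepsilon l/4}.
\]
The right-hand side of \eqref{eq:avg} is at most $2e^{-\eta l}+2le^{\eta l}\sigma$. This is below $e^{-\eta l/2}$ once $l$ exceeds a bound depending only on $\varepsilon$. Some slotted graph $G_0$, on $n_0=Qdr$ items, therefore has $\pmd(G_0)\le e^{-\eta l/2}$.

For large $n$, take disjoint copies of $G_0$ until between $n_0$ and $2n_0$ items remain, and put any $(l,r)$-regular graph on those. The MD probability is at most $e^{-\eta l/2}+2n_0/n$, so $c=\eta/3$ suffices.
\end{proof}

For $l\ge2$, the condition $r\ge e^l$ is automatic when $\nu\le0.1$ and $\beta\ge0$. Removing other defectives cannot cause $v$ to be missed, so the same graph also works at every smaller prevalence.

\subsection{Number of Tests}

Let $k=n\delta$ be the expected number of defectives.

\begin{corollary}\label{cor:tests}
Fix $C>0$. Let $\delta\to0$ and $l\to\infty$ with $l=o(\ln(1/\delta))$, and put $r=\lceil\delta^{1/l-1}/C\rceil$, so that
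\[
m=(C+o(1))\,l\,k\,(n/k)^{1/l}.
\]
Then $\bpmd\to0$ if $C>1$, and $\bpmd\to1$ if $C<1$. If $C>e^{-0.023}=0.9772\ldots$ and $n$ grows sufficiently fast, there are graphs $G\in\Creg$ with $\pmd(G)=e^{-\Omega(l)}$.
\end{corollary}
\begin{proof}
We have $\rho\sim\nu\sim\delta^{1/l}/C\to0$ and
\[
\frac{\ln r}{l-1}=\frac{\ln(1/\delta)}{l}+o(1)\to\infty.
\]
Hence, $\beta\to-\ln C$ and $\kappa(\nu)\to0.023$. Apply Lemma~\ref{lem:ens} and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Role of Short Cycles}

On every graph in $\Creg$, the FA probability of COMP is at least $\rho_1^{\,l}$, by the Harris--FKG inequality \cite{MT}, \cite[Eq.~(1)]{Ald}. In the range $\beta\ge\varepsilon$ of Theorem~\ref{thm:main}, the expected number of PD items per defective is therefore exponentially large in $l$. DD succeeds nonetheless because these items are clustered.

The clustering comes from overlaps between tests. Two tests of a slot share $r(w_b-1)/(dw_b-1)$ items on average, which is about a fraction $\nu/2$ of their content. A routine second-moment argument confirms that large overlaps are needed.

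\begin{lemma}[Small overlaps]\label{lem:overlap}
Let $\nu\le1$, and suppose that any two tests of $G\in\Creg$ share at most $\omega$ items. Then
\[
\pmd(G)\ge1-10\,l^3\omega\,e^{-(l-1)\beta}.
\]
\end{lemma}
\begin{proof}
Put $\mu=e^{(l-1)\beta}\le r\rho$. We may assume $10l^3\omega<\mu$, so that $l^2\omega/r<1/20$. Fix a defective item $v$ and a test $t$ containing it. For an item $u\ne v$ of $t$, let $T_u$ be the set of its other tests. Each $T_u$ meets at most $(l-1)(\omega-1)$ other such sets. We can thus choose greedily at least $(r-1)/(l\omega)$ items $u$ whose sets $T_u$ are pairwise disjoint.

For each chosen $u$, let $W_u$ be the set of items outside $t$ that are in exactly one test of $T_u$. Let $F_u$ be the event that every test of $T_u$ contains a defective from $W_u$. By \eqref{eq:conc}, it is the intersection of $l-1$ independent events, each of probability at least $\rho_2=(1-l\omega/r)\rho$. The number $N$ of events $F_u$ that occur therefore has $\E N\ge\mu/(2l\omega)$.

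For chosen items $u\ne u'$, we have $|W_u\cap W_{u'}|\le l^2\omega$. Condition on the states of these common items, and suppose that $i$ of them are defective. Then $F_u$ and $F_{u'}$ are independent, and the probability of each has grown by a factor of at most $\rho_2^{-i}$. Averaging gives $\PP(F_u\cap F_{u'})\le e^{\zeta}\,\PP(F_u)\PP(F_{u'})$, where
\[
\zeta=l^2\omega\delta/\rho_2^2\le2l^2\omega/\mu<1/10.
\]
Here we used $\delta\le\nu/r\le1.6\rho/r$. By Chebyshev's inequality,
\[
\PP(N=0)\le1/\E N+e^\zeta-1\le10\,l^2\omega/\mu.
\]
If $N>0$, then $t$ contains a PD item other than $v$. A union bound over the $l$ tests of $v$ completes the proof.
\end{proof}

Graphs without cycles of length four have $\omega=1$. For $\beta\ge\varepsilon$ and $l\to\infty$, they all miss almost every defective.

\section{Examples of Application}\label{sec:examples}

Let $r=100^{\,l-1}$. The ensemble threshold is the prevalence at which $1\%$ of the tests are positive. Raise the prevalence until $1.02\%$ are positive. Then $\beta=\ln1.02<0.0199$, while $\kappa(\nu)>0.0207$. As $l\to\infty$, the MD probability tends to one for the ensemble and for every graph of girth at least six. It tends to zero for the graphs of Theorem~\ref{thm:main}.

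The proof of Theorem~\ref{thm:main} requires very large degrees, but a weaker benefit of overlaps is already visible for the degrees $(3,6)$ studied in \cite{BLPC}. Take disjoint copies of the graph whose ten items are the $3$-subsets of five tests. DD finds a defective if and only if it is the only defective of its copy, so $1-\pmd(G)=(1-\delta)^9$. For $\delta=0.1$, $0.2$ and $0.3$, this equals $0.387$, $0.134$ and $0.040$. By \eqref{eq:tree}, the corresponding values of $1-\bpmd$ are $0.554$, $0.048$ and $0.0014$. This graph wins only where most defectives are missed, whereas slotted graphs win with a vanishing MD probability.

\section{Conclusions}\label{sec:conc}

The ensemble threshold of DD detection was shown not to be a limit for the graphs in the ensemble. For loads below $0.1$ and large degrees, slotted graphs operate beyond it, with no false alarms and an exponentially small MD probability. The exact optimum over all graphs was not determined, and exact recovery of the defective set was not addressed. The result does not cover the load $\nu=\ln2$, at which random graphs attain the rate of $\ln2$ bits per test that \cite{TTS} suggests is optimal. It does show that the ensemble rate $\nu\log_2(1/\rho)$ is not an upper bound at every pool size.

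\begin{thebibliography}{99}
\bibitem{ABJ} M. Aldridge, L. Baldassini, and O. Johnson, ``Group testing algorithms: Bounds and simulations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp.~3671--3687, 2014.
\bibitem{AJS} M. Aldridge, O. Johnson, and J. Scarlett, ``Group testing: An information theory perspective,'' arXiv:1902.06002.
\bibitem{BLPC} E. Ben Yacoub, G. Liva, E. Paolini, and M. Chiani, ``Ensemble average analysis of non-adaptive group testing with sparse pooling graphs,'' arXiv:2507.20281, 2025.
\bibitem{MT} M. M\'ezard and C. Toninelli, ``Group testing with random pools: Optimal two-stage algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1736--1745, 2011.
\bibitem{Ald} M. Aldridge, ``Conservative two-stage group testing in the linear regime,'' arXiv:2005.06617, 2020.
\bibitem{JAS} O. Johnson, M. Aldridge, and J. Scarlett, ``Performance of group testing algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~707--723, 2019.
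\bibitem{TTS} N. Tan, W. Tan, and J. Scarlett, ``Performance bounds for group testing with doubly-regular designs,'' arXiv:2201.03745, 2022.
\bibitem{Geb} O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett, and N. Tan, ``Near-optimal sparsity-constrained group testing: Improved bounds and algorithms,'' arXiv:2004.11860, 2020.
\bibitem{TS} T.-K. Tran and J. Scarlett, ``Improved constants in the Kautz--Singleton construction for probabilistic group testing,'' arXiv:2611.25468, 2026.
\bibitem{MS} D. McMorrow and J. Scarlett, ``Optimal non-adaptive group testing with one-sided error guarantees,'' arXiv:2506.10374, 2025.
\bibitem{SAF} K. Lee, K. Chandrasekher, R. Pedarsani, and K. Ramchandran, ``SAFFRON: A fast, efficient, and robust framework for group testing based on sparse-graph codes,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~17, pp.~4649--4664, 2019.
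\bibitem{KS} W. Kautz and R. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, no.~4, pp.~363--377, 1964.
\bibitem{DVPS} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, and V. Yu. Shchukin, ``Almost disjunctive list-decoding codes,'' arXiv:1407.2482, 2014.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
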